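\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\rank}{{\rm rank}}\newcommand{\diag}{{\rm diag}}
\newcommand{\E}{{\rm E}}\newcommand{\one}{{\bf 1}}
\newcommand{\bC}{{\bf C}}\newcommand{\bD}{{\bf D}}\newcommand{\bE}{{\bf E}}
\newcommand{\bF}{{\bf F}}\newcommand{\bG}{{\bf G}}\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}\newcommand{\bK}{{\bf K}}\newcommand{\bL}{{\bf L}}
\newcommand{\bM}{{\bf M}}\newcommand{\bP}{{\bf P}}\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}\newcommand{\bU}{{\bf U}}\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}\newcommand{\bX}{{\bf X}}\newcommand{\bY}{{\bf Y}}
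\newcommand{\bZ}{{\bf Z}}\newcommand{\bz}{{\bf z}}
\newcommand{\btheta}{\boldsymbol{\theta}}\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bT}{\boldsymbol{\Theta}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cN}{\mathcal N}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cR}{\mathcal R}

\begin{document}
\title{\bf Separating Node Heterogeneity from Latent Homophily in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately node heterogeneity can be told apart from latent homophily in the dynamic network model of Jiang, Yao and Yu (2026). The answer can be read from the observed covariates. At noise level $\sigma$, the minimax number of nodes whose heterogeneity is misestimated by $t$ or more is the largest number of rows of the covariate matrix that lie within $\sigma/t$ of one low-dimensional subspace, up to logarithmic factors in the count, the radius and the dimension. This holds for every bounded positive semidefinite similarity and every bounded distance of negative type, provided that the latent dimension and the expected number of links formed by each pair are at most polylogarithmic. We assume no identifiability of the node parameters, no eigenvalue gap, no incoherence and no initial estimate. A single estimator attains the bound for all $t$ and adapts to the latent dimension, although it is not computationally efficient. For absolute differences in $q$ numerical traits with unknown coefficients, the minimax squared error is $N^{-\min(q/3,1)}$ up to logarithms, where $N$ is the number of links formed per node. Three traits are thus necessary and sufficient for the parametric rate.
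\end{abstract}

\section{Introduction}
Statistical models for networks must usually account for two features at once: nodes differ in how readily they connect, and similar nodes connect more often. The first is described by node-specific parameters \citep{cds11,kn11}. The second is described by dyadic covariates when the relevant traits are recorded \citep{graham17,yan19}, and by a low-rank matrix when they are not \citep{hoff08,ma20}. For networks observed over time, \citet{jly23} modelled the formation and dissolution of links separately, and \citet{two25} added node effects. Recently \citet{jyy26} combined all these ingredients. In their model, two of the $p$ nodes form a link with probability proportional to
\[
\theta_i\theta_j\big(\bZ_{i,j}^\top\bbeta+H_{i,j}\big),
\]
where $\theta_i$ measures the activity of node $i$, $\bZ_{i,j}$ is observed, and $\bH=(H_{i,j})$ is an unknown matrix of low rank.

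Such a model is meant to say whether a node gains links because it is active or because it resembles many others. Without covariates this cannot be decided, as $(\theta_i\theta_jH_{i,j})$ is just another low-rank matrix. The separation therefore rests on the matrix $\bZ_\beta=(\bZ_{i,j}^\top\bbeta)$. The consistency theorem of \citet{jyy26} starts from an accurate estimate of $\bH$, and their initializations require either that $\bH$ be negligible or that $\|\bZ_\beta\|_2=o(p)$. However, covariates built from traits, such as a difference in age or membership of the same one of a few classes, have spectral norm of order $p$. They also have bounded stable rank, which \citet{ma20} require to be large. It has not been known which covariates permit the separation, or at what rate.

In this paper we answer both questions for every similarity covariate. Let $\cN_r(u)$ be the largest number of rows of $\bZ_\beta$ lying within distance $u$ of a common subspace of dimension $r$. Let $\rank(\bH)\le d$, and let $\sigma$ be the noise level for one pair of nodes. We prove that
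\[
\cN_{\lfloor (d-1)/2\rfloor}(\sigma/t)\ \lesssim\ \text{minimax number of nodes with }|\wh\theta_i-\theta_i|\ge t\ \lesssim\ \cN_{Cd\log p}(\sigma/t)
\]
for $\sigma\gtrsim1$ and $t\le1/(16d)$, where powers of $d$ and $\log p$ are omitted from the count and the radius. The lower bound holds because a latent factor can imitate the covariate effect of any group of nodes whose rows are nearly of low rank. The main result is the upper bound, which says that nothing else can go wrong.

There are two difficulties. First, the troublesome group $S$ may be small, and the noise in its rows has spectral norm of order $\sigma\sqrt p$, whereas a sharp bound can afford only $\sigma\sqrt{|S|}$. We deal with this by using the covariate rows of each subset as instruments for that subset. Secondly, the errors at the two ends of a link may cancel each other, or be cancelled by the error in $\bH$. We show that they satisfy an exact Sylvester equation, and that a cancellation forces blocks of $\bZ_\beta$ to have nearly low rank.

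Table \ref{tab:lit} places the result among related work. In additive latent space models the node effects are fixed by a centring convention, so the present question does not arise; see \citet{li23} and \citet{tian26} for inference in those models. \citet{zeleneev26} allows trait-based covariates and nonparametric latent effects when estimating a common coefficient. \citet{msz22} allow low-rank matrices of coefficients under a restricted strong convexity condition, which assumes that the components can be separated. The closest work in spirit is that of \citet{awz22}, who estimate a common regression coefficient in the presence of factors of arbitrary strength.

\begin{table}[ht]
\centering\small
\caption{Results for models with a low-rank latent term}\label{tab:lit}
\begin{tabular}{|l|c|c|}\hline
Reference & Node effects & Covariates\\\hline
\citet{ma20} & additive & large stable rank\\\hline
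\citet{li23} & additive & none\\\hline
\citet{jyy26} & multiplicative & $\|\bZ_\beta\|_2=o(p)$, or an accurate initial $\bH$\\\hline
This paper & multiplicative & any similarity, with a lower bound for each\\\hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We give nonasymptotic upper and lower bounds for each covariate array (Theorems \ref{thm:up} and \ref{thm:low}). They cover identified, weakly identified and unidentified models alike.
\item We construct one estimator that attains the upper bound at all accuracy levels, for dense and sparse networks, without knowing $d$.
\item We derive the minimax rates for common covariates (Theorem \ref{thm:ex}). With one or two numerical traits the rate is slower than parametric, even if the latent factors are strong, incoherent and known in number (Proposition \ref{prop:strong}).
\end{itemize}

Several tools are borrowed. The estimator is of minimum distance type \citep{yatracos85}, and its truncation follows the division into light and heavy pairs of \citet{fks89}. Singular value decay for Sylvester equations is well known in numerical analysis \citep{penzl00,bt17}. Suppressing the leading singular values of a covariate in order to limit the bias from weak factors is an idea of \citet{awz22}. The choice of a level set in Appendix \ref{app:up} is in the style of De Giorgi's method for elliptic equations.

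Section \ref{sec:model} specifies the model and Section \ref{sec:est} the estimator. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:disc}. The Appendix contains the proofs.

Write $[p]=\{1,\dots,p\}$, with $p\ge3$. For a matrix $\bX$, let $s_1(\bX)\ge s_2(\bX)\ge\cdots$ be its singular values, $\|\bX\|_2$ and $\|\bX\|_F$ its spectral and Frobenius norms, and $\bX[I,J]$ the submatrix with rows $I$ and columns $J$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and
\[
T_r(\bX)=\Big\{\sum_{k>r}s_k^2(\bX)\Big\}^{1/2}
\]
is the Frobenius distance from $\bX$ to the matrices of rank at most $r$. The letters $c,C$ denote positive constants whose values may change. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants depend only on $q$ and on quantities declared to be constant, and never on $n,p,\rho,d,\kappa$ or $t$.

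\section{Models}\label{sec:model}
We observe $n$ undirected networks $(X^1_{i,j}),\dots,(X^n_{i,j})$ on $[p]$, without self-loops. The first network is fixed and arbitrary. The processes for different pairs $i<j$ are independent Markov chains with
\begin{equation}\label{model}
\begin{gathered}
P(X^{l}_{i,j}=1\mid X^{l-1}_{i,j}=0)=\rho M_{i,j},\qquad M_{i,j}=\theta_i\theta_j(\bZ_{i,j}^\top\bbeta+H_{i,j}),\\
P(X^{l}_{i,j}=0\mid X^{l-1}_{i,j}=1)=B_{i,j}.
\end{gathered}
\end{equation}
This is the model of \citet{jyy26}, with a known sparsity scale $\rho\in(0,1/8]$ taken out of the node parameters. We study link formation, so the $B_{i,j}$ need no structure. The results apply to dissolution on exchanging $0$ and $1$ in the model and in the conditions.

The covariates $\bZ_{i,j}=\bZ_{j,i}\in\mathbb R^q$ are fixed, and $\|\bZ_{i,j}\|_2\le1$. They are also specified for $i=j$, although the diagonal does not affect the data. Thus $\bM=\bT(\bZ_\beta+\bH)\bT$, where $\bT=\diag(\btheta)$. Let $\cB$ be a nonempty closed set of unit vectors. For $1\le d\le p$, the parameter space is
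\[
\Omega_d=\big\{(\btheta,\bbeta,\bH):\ \btheta\in[1/2,2]^p,\ \bbeta\in\cB,\ \bH=\bH^\top,\ \rank(\bH)\le d,\ \bM\in[0,4]^{p\times p}\big\}.
\]
The latent matrix may be indefinite, may have arbitrarily weak factors, and may depend on the covariates in any way. Put
\[
\sigma=(n\rho)^{-1/2},\qquad \bar\sigma=\max(\sigma,1),\qquad N=np\rho .
\]
Here $n\rho$ and $N$ are the scales of the numbers of links formed by one pair and by one node. Our bounds are sharp when $n\rho$ is at most a power of $\log p$.

Let $\bz_i(\bbeta)\in\mathbb R^p$ be row $i$ of $\bZ_\beta$. We call
\begin{equation}\label{profile}
\cN_r(u)=\max_{\bbeta\in\cB}\ \max_{\dim V\le r}\ \#\big\{i:\ {\rm dist}(\bz_i(\bbeta),V)\le u\big\}
\end{equation}
the \emph{confounding profile} of the covariates. Here $V$ ranges over linear subspaces of $\mathbb R^p$, and the distance is Euclidean. We assess an estimator $\wt\btheta$ by the counts
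\[
\cE_t(\wt\btheta)=\#\{i:\ |\wt\theta_i-\theta_i|\ge t\},\qquad t>0,
\]
which together determine its error in every $\ell_a$ norm.

\section{Estimation}\label{sec:est}
We first reduce the data to independent binomial variables, and then fit the model by moment conditions on all subsets of nodes.

\subsection{Initial estimates}
The following condition gives every pair enough opportunities to form a link.
\begin{itemize}
\item[(C1)] For a known constant $b\in(0,1/2]$, we have $\min_{i<j}B_{i,j}\ge b$ and $b(n-2)\ge40\log p$.
\end{itemize}
Let $m=\lfloor b(n-2)/2\rfloor$. For each pair, take the first $m$ times $l<n$ at which $X^l_{i,j}=0$, count those for which $X^{l+1}_{i,j}=1$, and divide by $m\rho$. Call the result $Y_{i,j}$. Set $Y_{i,j}=0$ if there are fewer than $m$ such times or if $i=j$. Fixing the number of trials avoids the ratio bias of the relative frequency.

\subsection{Estimation for model (\ref{model})}
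A good fit $\bM$ should leave a residual $\bY-\bM$ that is nearly orthogonal to a collection of instruments. For the nodes in a set $I$, we use linear combinations of their own covariate rows. These rows span at most $|I|$ dimensions, so the tolerance can depend on $|I|$ instead of $p$.

Let $\cB_0\subset\cB$ be a $1/p$-net with at most $(3p)^q$ points. For nonempty $I,J\subset[p]$, put $\nu(I,J)=|I|+\min(|J|,p-|J|)$. For each such $I,J$, each $\bbeta\in\cB_0$ and each $k\in[p]$, define the family
\begin{equation}\label{fam1}
\big\{\bW=(\lambda\bI+\bC)\bZ_\beta[I,J]:\ |\lambda|\le1,\ \rank(\bC)\le k,\ \|\bW\|_F\le1\big\},
\end{equation}
and assign it the cost $v=k\,\nu(I,J)$. Its members are regarded as $p\times p$ matrices that vanish outside $I\times J$. For each $k\in[p]$, we also use the family
\begin{equation}\label{fam2}
\big\{\bW=\lambda(\bM-\bM'):\ |\lambda|\le1,\ \bM,\bM'\text{ arise from }\Omega_k,\ \|\bW\|_F\le1\big\},
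\end{equation}
with cost $v=kp$. In each family fix a smallest $1/p$-net in the Frobenius norm. Put $\tau_v=\bar\sigma\sqrt{v\log p}$. For $\bW$ in a family of cost $v$, form $\bW^\circ$ by setting to zero the diagonal and all entries exceeding $1/\tau_v$ in absolute value.

\begin{quote}
{\bf Algorithm for the estimates $(\wh\btheta,\wh\bbeta,\wh\bH)$}

{\bf Input:} $\bY$, the covariates, and a large constant $c_0=c_0(b,q)$.
\begin{enumerate}
\item Call a parameter point feasible if
\begin{equation}\label{feas}
|\langle\bW^\circ,\bY-\bM\rangle|\le c_0\tau_v
\end{equation}
for every family and every $\bW$ in its net, $v$ being the cost of the family.
\item Find the least $k\ge1$ for which $\Omega_k$ contains a feasible point.
\end{enumerate}
{\bf Output:} any feasible point of this $\Omega_k$, or any point of $\Omega_1$ if there is no such $k$.
\end{quote}

\begin{remark}
This procedure involves exponentially many constraints. The normalized squared loss of \citet{jyy26} is much cheaper, but it is not jointly convex, contrary to their Proposition 1. To see this, take $q=1$, nonzero covariates and $\theta_i\equiv e^{2s}$. Their loss becomes $ae^{-4s}+e^{4s}Q(\beta)$ plus an affine function of $\beta$, where $Q$ is a convex quadratic. At $s=0$ the Hessian has determinant $16\{(a+Q)Q''-(Q')^2\}$, which is negative for large $|\beta|$. Our proofs use no result from that paper.
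\end{remark}

\section{Theoretical analysis}\label{sec:theory}
\subsection{The minimax error for a given covariate array}
We need two conditions on the covariates. They involve a number $\kappa\ge1$, which may grow with $p$.
\begin{itemize}
\item[(C2)] There is a constant integer $c_1\ge1$ such that, for all $\bbeta\in\cB$, $r\ge1$ and disjoint $I,J\subset[p]$,
\[
T_{c_1r}^2(\bZ_\beta[I,J])\le\kappa^2\big\{T_r^2(\bZ_\beta[I,I])+T_r^2(\bZ_\beta[J,J])+r(|I|+|J|)\big\}.
\]
\item[(C3)] Any two points of $\Omega_d$ satisfy $p\|\bbeta-\bbeta'\|_2\le\kappa(\|\bM-\bM'\|_F+\sqrt p)$.
\end{itemize}
Condition (C2) says that the covariates are no more complex between two groups than within them. It holds automatically for measures of similarity.

\begin{proposition}\label{prop:psd}
Suppose that each $\bZ_\beta$ is the sum of a positive semidefinite matrix and a matrix of rank at most a constant $k_0$. Then {\rm(C2)} holds with $\kappa=1$ and $c_1=2+3k_0$.
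\end{proposition}

This covers group indicators, inner products, all positive semidefinite kernels, and the negatives of all distances of negative type, including the $\ell_1$ and Euclidean distances. Condition (C3) concerns only the relative weights of the covariates. It is void when $\cB$ is a single point, as for one covariate of known sign. In Section \ref{sec:ex} we verify it for absolute differences in several traits. Neither condition requires $\btheta$ or $\bH$ to be identified; for example, both allow $\bZ_\beta={\bf0}$ when $\cB$ is a single point.

\begin{theorem}\label{thm:up}
Let {\rm(C1)--(C3)} hold. Put $R=2(c_1+2)d\lceil\log_2p\rceil$ and $\Lambda=C\kappa^2d\log^{5/2}p$, where $C$ is a sufficiently large constant. At every point of $\Omega_d$, with probability at least $1-p^{-2}$,
\begin{equation}\label{upper}
\cE_t(\wh\btheta)\lesssim\cN_R(\Lambda\bar\sigma/t)\,\log p\qquad\text{for all }t>0 .
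\end{equation}
On the same event, $\rank(\wh\bH)\le d$ and
\begin{equation}\label{pred}
\frac{\|\wh\bM-\bM\|_F}{p}+\frac{\|\wh\bbeta-\bbeta\|_2}{\kappa}\lesssim\bar\sigma\sqrt{\frac{d\log p}{p}} .
\end{equation}
\end{theorem}

The converse needs no conditions. It holds for any given $B_{i,j}$, even if these and $\bbeta$ are known.

\begin{theorem}\label{thm:low}
Let $r=\lfloor(d-1)/2\rfloor$. For every covariate array and every $0<t\le1/(16d)$,
\[
\inf_{\wt\btheta}\ \sup_{\Omega_d}\ \E\,\cE_t(\wt\btheta)\ \ge\ \frac14\,\cN_r\Big(\frac{\sigma}{32dt}\Big).
\]
\end{theorem}

Now consider the minimax squared error for all the parameters,
\[
\cR_d=\inf_{\wt\btheta,\wt\bbeta,\wt\bH}\ \sup_{\Omega_d}\ \E\Big\{\frac{\|\wt\btheta-\btheta\|_2^2}{p}+\|\wt\bbeta-\bbeta\|_2^2+\frac{\|\wt\bH-\bH\|_F^2}{p^2}\Big\}.
\]

\begin{corollary}\label{cor}
Put $\Psi_r(\sigma)=\sup_{0<t\le1}t^2\cN_r(\sigma/t)/p$. Under {\rm(C1)--(C3)},
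\[
d^{-2}\,\Psi_{\lfloor(d-1)/2\rfloor}(\sigma)\ \lesssim\ \cR_d\ \lesssim\ \kappa^4d^2(\log p)^7\,\Psi_R(\bar\sigma).
\]
The lower bound holds for the error in $\btheta$ alone.
\end{corollary}

\begin{remark}
Some exceptional nodes are unavoidable. Applied to a single node $i$, the proof of Theorem \ref{thm:low} gives two points of $\Omega_3$ with the same $\bM$ whose values of $\theta_i$ differ by $1/24$. Hence no covariates permit sup-norm consistency over $\Omega_d$ when $d\ge3$. In its place, (\ref{upper}) gives a confidence statement that is valid throughout $\Omega_d$. It bounds the number of intervals $\wh\theta_i\pm t$ that miss their targets by a quantity fixed before any link is observed.
\end{remark}

\begin{remark}\label{rem:nec}
Three features of Theorem \ref{thm:up} cannot be removed. For each, Appendix \ref{app:nec} gives covariates with a small profile for which no $\theta_i$ is identified.
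(i) The dimension $R$ cannot be replaced by a function of $d$ alone, even for positive semidefinite covariates.
(ii) The level $\bar\sigma$ cannot be replaced by $\sigma$.
(iii) Condition (C2) cannot be dropped.
\end{remark}

\subsection{Rates for common covariates}\label{sec:ex}
We consider four designs. In (a), (b) and (d), $q=1$ and $\cB=\{1\}$.
\begin{itemize}
\item[(a)] \emph{Unstructured covariates.} The $Z_{i,j}$, $i\le j$, are independent uniform signs, and $d\ge3$.
\item[(b)] \emph{A categorical trait.} There are $K$ groups of equal size, $Z_{i,j}$ indicates that $i$ and $j$ are in the same group, and $d\ge3$.
\item[(c)] \emph{Numerical traits.} The vectors $x_i\in[0,1]^q$ are independent with a fixed density bounded away from zero and infinity, and
\[
\bZ_{i,j}=-q^{-1/2}\big(|x_{i,1}-x_{j,1}|,\dots,|x_{i,q}-x_{j,q}|\big)^\top .
\]
The set $\cB$ consists of all unit vectors with entries at least a constant $c_2\in(0,q^{-1/2})$, and $d\ge2q+3$.
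\item[(d)] \emph{A smooth similarity.} Here $Z_{i,j}=\exp\{-(x_i-x_j)^2\}$ with $x_i\in[0,1]$, and $d\ge2\log p+3$.
\end{itemize}
Write $x\approx y$ if $x/y$ and $y/x$ are bounded by a fixed power of $\log p$ for large $p$.

\begin{theorem}\label{thm:ex}
Let {\rm(C1)} hold, let $N\ge1$, and let $n\rho$ and $d$ be at most a fixed power of $\log p$. With probability tending to one over the covariates,
\[
\cR_d\approx
\begin{cases}
N^{-1}&\text{in design {\rm(a)}},\\
\min\{1,\ K^{-1}+K/N\}&\text{in design {\rm(b)}},\\
N^{-\min(q/3,\,1)}&\text{in design {\rm(c)}},\\
1&\text{in design {\rm(d)}}.
\end{cases}
\]
\end{theorem}

In all four designs, (\ref{pred}) shows that $\bM$ is estimated with mean squared error $N^{-1}$ up to logarithms. Good link prediction is therefore no evidence that the two mechanisms have been separated. A categorical trait with a fixed number of levels never separates them uniformly over $\Omega_d$, and the best number of levels is about $\sqrt N$.

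One might attribute the slow rates in design (c) to weak or localized latent factors. The next result rules out this explanation.

\begin{proposition}\label{prop:strong}
In the setting of Theorem \ref{thm:ex}, take design {\rm(c)} with $q\in\{1,2\}$. Restrict $\Omega_{2q+3}$ to matrices $\bH$ of rank exactly $2q+3$ whose nonzero eigenvalues are at least $cp$ in absolute value, where $c$ is a small constant. With probability tending to one over the covariates, the minimax value of $\E\|\wt\btheta-\btheta\|_2^2/p$ over this set is at least a constant times $N^{-q/3}$.
\end{proposition}

These matrices have bounded entries, so the unit eigenvectors for their nonzero eigenvalues have entries $O(p^{-1/2})$. They are thus incoherent as well.

\section{Summary and Discussion}\label{sec:disc}
For similarity covariates, the confounding profile (\ref{profile}) determines how well node heterogeneity can be separated from latent homophily. What matters is that few covariate rows lie near any one low-dimensional subspace. The spectral norm of the covariate matrix need not be small, and three numerical traits perform as well as completely unstructured covariates, up to logarithms.

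Several questions remain open. We do not know whether (\ref{upper}) can be attained in polynomial time. Our bounds do not match when each pair forms polynomially many links, and the powers of $d$ and $\log p$ are unlikely to be optimal. Finally, covariates that violate (C2) or (C3) admit further kinds of confounding, and a profile for them would have to record these too.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:psd}}
Let $\bK=\bF\bF^\top$ be the positive semidefinite part, and let $\bF_I$ consist of the rows $I$ of $\bF$. Since $s_{2k-1}(\bF_I\bF_J^\top)\le s_k(\bF_I)s_k(\bF_J)$, we have
\[
T_{2r}^2(\bK[I,J])\le2\sum_{k>r}s_k(\bK[I,I])\,s_k(\bK[J,J])\le T_r^2(\bK[I,I])+T_r^2(\bK[J,J]).
\]
Apply this with $r+k_0$ in place of $r$. If $\rank(\bX-\bX')\le k_0$, then $T_{j+k_0}(\bX)\le T_j(\bX')$. Hence $T^2_{2r+3k_0}(\bZ_\beta[I,J])\le T_r^2(\bZ_\beta[I,I])+T_r^2(\bZ_\beta[J,J])$. \qed

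\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}
We begin with two lemmas. The first contains all the probability that is needed. Put $\bDelta=\bM-\wh\bM$.

\begin{lemma}\label{lem:prob}
Under {\rm(C1)}, with probability at least $1-p^{-2}$, we have $\rank(\wh\bH)\le d$, and $|\langle\bW,\bDelta\rangle|\lesssim\tau_v$ for every $v$ and every member $\bW$ of a family of cost $v$.
\end{lemma}
\begin{proof}
Continue each chain indefinitely, and define $Y^*_{i,j}$ from its first $m$ visits to $0$. By the strong Markov property, the variables $m\rho Y^*_{i,j}$, $i<j$, are independent and ${\rm Bin}(m,\rho M_{i,j})$. Given the past, each chain is at $0$ at the next step with probability at least $b$. Its number of visits before time $n$ therefore stochastically dominates ${\rm Bin}(n-2,b)$, and is less than $m$ with probability at most $e^{-b(n-2)/8}\le p^{-5}$. Thus $\bY=\bY^*$ with probability at least $1-p^{-3}$.

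Next we count the instruments. In (\ref{fam1}), the matrix $\bC\bZ_\beta[I,J]$ has rank at most $k$ and Frobenius norm at most $p+1$. Its rows lie in a fixed space of dimension at most $|I|$. In an orthonormal basis of that space it equals $\bU\bV^\top$, where each factor has at most $k|I|$ entries and Frobenius norm at most $p+1$. So the family is contained in the image of a cube of dimension $O(v)$ under a Lipschitz map, with side and Lipschitz constant polynomial in $p$. The same holds for (\ref{fam2}), on factorizing $\bH$ and $\bH'$, whose entries are at most $17$ in absolute value. Each net thus has at most $p^{Cv}$ points. There are at most $p^{Cv}$ families of cost $v$, since $I$ and one of $J,J^c$ have at most $v$ elements.

For a fixed $\bW$,
\[
\langle\bW^\circ,\bY^*-\bM\rangle=\sum_{i<j}(W^\circ_{i,j}+W^\circ_{j,i})(Y^*_{i,j}-M_{i,j}).
\]
Split each binomial into its trials and recall that $m\asymp n$. We obtain a sum of independent centred variables, each bounded by $C\sigma^2/\tau_v$, with total variance at most $C\sigma^2$. By Bernstein's inequality, its absolute value exceeds $c_0\tau_v$ with probability at most $2p^{-cc_0v}$, for $c_0\ge1$. If $c_0$ is large, a union bound shows that the true parameter is feasible with probability at least $1-2p^{-3}$.

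On this event $\rank(\wh\bH)\le d$, and $|\langle\bW^\circ,\bDelta\rangle|\le2c_0\tau_v$ for all net points. The entries of $\bW$ exceeding $1/\tau_v$ have absolute sum at most $\tau_v\|\bW\|_F^2\le\tau_v$. There are at most $v$ nonzero diagonal entries, with absolute sum at most $\sqrt v\le\tau_v$. Since $|\Delta_{i,j}|\le4$, we get $|\langle\bW-\bW^\circ,\bDelta\rangle|\le8\tau_v$. Passing from the net to the family adds at most $\|\bDelta\|_F/p\le4\le4\tau_v$.
\end{proof}

The second lemma is an elementary perturbed form of the singular value decay mentioned in the introduction.

\begin{lemma}\label{lem:syl}
Suppose that $\bF_1\bX+\bX\bF_2+\bL=\bE$, where $\|\bF_1\|_2\le w/2$, $\|\bF_2^{-1}\|_2\le1/w$ and $\rank(\bL)\le k$. Then, for every integer $h\ge1$,
\[
s_{kh+1}(\bX\bF_2)\le2\|\bE\|_2+2^{-h}\|\bX\bF_2\|_2 .
\]
\end{lemma}
\begin{proof}
Write $\bX\bF_2=\bE-\bL-\bF_1(\bX\bF_2)\bF_2^{-1}$. Weyl's inequality gives $s_{j+k}(\bX\bF_2)\le\|\bE\|_2+s_j(\bX\bF_2)/2$. Iterate this $h$ times.
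\end{proof}

We now prove the theorem on the event of Lemma \ref{lem:prob}. Put
\[
h=\lceil\log_2p\rceil,\qquad r=2dh,\qquad \xi=\kappa\bar\sigma\sqrt{d\log p}\ge1 .
\]

\paragraph{Step 1: an exact linear equation for the errors.}
Take $\bW=\bDelta/\max(1,\|\bDelta\|_F)$ in (\ref{fam2}), with $k=d$. This gives $\|\bDelta\|_F\lesssim\bar\sigma\sqrt{dp\log p}$, and (\ref{pred}) follows from (C3).

Choose $\bbeta_0\in\cB_0$ within $1/p$ of $\bbeta$, and write $\bZ=\bZ_{\beta_0}$. Then
\[
\bDelta=\bT\bZ\bT-\wh\bT\bZ\wh\bT+(\bT\bH\bT-\wh\bT\wh\bH\wh\bT)+\bP,
\]
where $|P_{i,j}|\lesssim\|\wh\bbeta-\bbeta\|_2+1/p\lesssim\xi/\sqrt p$. Define
\[
a_i=\frac{\theta_i+\wh\theta_i}{2}\in[1/2,2],\qquad g_i=\frac{\theta_i-\wh\theta_i}{\theta_i+\wh\theta_i}\in(-1,1).
\]
Then $|\theta_i-\wh\theta_i|\le4|g_i|$, and
\begin{equation}\label{identity}
\theta_i\theta_j-\wh\theta_i\wh\theta_j=2a_ia_j(g_i+g_j).
\end{equation}
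Let $\bG=\diag(g_i)$, $\bD=\diag(a_i^{1/2})$, $\bK=\bD\bZ\bD$ and $\bR=\frac12\bD^{-1}(\bDelta-\bP)\bD^{-1}$. By (\ref{identity}),
\begin{equation}\label{lyap}
\bR=\bG\bK+\bK\bG+\bL,\qquad\rank(\bL)\le2d .
\end{equation}

Although $\bD$ depends on the data, the rescaling preserves the form of the instruments. Write $\bD_I=\bD[I,I]$, and let $\bW=(\lambda\bI+\bC)\bK[I,J]$ with $\rank(\bC)\le k$. Then $\langle\bW,\bR[I,J]\rangle=\frac12\langle\bW',(\bDelta-\bP)[I,J]\rangle$, where
\[
\bW'=\bD_I^{-1}\bW\bD_J^{-1}=(\lambda\bI+\bD_I^{-1}\bC\bD_I)\,\bZ[I,J].
\]
Also $\|\bW'\|_F\le2\|\bW\|_F$ and $\|\bP[I,J]\|_F\lesssim\xi\sqrt{|I|}$. Applying Lemma \ref{lem:prob} to a multiple of $\bW'$, we obtain, for all $k\ge1$,
\begin{equation}\label{test}
|\langle\bW,\bR[I,J]\rangle|\lesssim\xi\sqrt{k\,\nu(I,J)}\,\max(\|\bW\|_F,|\lambda|).
\end{equation}

\paragraph{Step 2: blocks on which the errors do not cancel.}
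Let $|\mu|\le3$ and $0<w\le2$. Suppose that $|g_i-\mu|\le w/2$ for all $i\in I$. Suppose also that either $g_j+\mu\ge w$ for all $j\in J$, or $g_j+\mu\le-w$ for all $j\in J$. We claim that
\begin{equation}\label{block}
T_r(\bZ[I,J])\lesssim\xi\sqrt{r\,\nu(I,J)}\,/\,w .
\end{equation}

We may assume $\bK[I,J]\ne{\bf0}$. Put $\zeta=\xi\sqrt{\nu(I,J)}\ge1$. Let the columns of $\bV$ be an orthonormal basis of the row space of $\bK[I,J]$, and set
\[
\bX=\bK[I,J]\bV,\quad\bE=\bR[I,J]\bV,\quad\bF_1=\bG_I-\mu\bI,\quad\bF_2=\bV^\top(\bG_J+\mu\bI)\bV .
\]
Since $\bK[I,J]=\bX\bV^\top$, equation (\ref{lyap}) gives $\bF_1\bX+\bX\bF_2+\bL'=\bE$ with $\rank(\bL')\le2d$. Moreover $\|\bF_1\|_2\le w/2$, and either $\bF_2\succeq w\bI$ or $\bF_2\preceq-w\bI$.

For unit vectors $x,y$, the matrix $x(\bV y)^\top$ has the form $\bC\bK[I,J]$ with $\rank(\bC)=1$. So (\ref{test}) with $\lambda=0$ gives $\|\bE\|_2\lesssim\zeta$. As $\|\bX\bF_2\|_2\le8p$, Lemma \ref{lem:syl} gives $s_{r+1}(\bX\bF_2)\lesssim\zeta$.

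It remains to pass from the spectral norm to the Frobenius norm. Let $\bQ$ project onto the span of the leading $\min(r,|I|)$ left singular vectors of $\bX\bF_2$, and put $\wt\bX=(\bI-\bQ)\bX$. Then $w\|\wt\bX\|_2\le\|\wt\bX\bF_2\|_2\lesssim\zeta$. The matrix
\[
\wt\bL=\bE-\bF_1\wt\bX-\wt\bX\bF_2=\bL'+\bF_1\bQ\bX+\bQ\bX\bF_2
\]
has spectral norm $O(\zeta)$ by the first expression, and rank at most $3r$ by the second. Hence $\|\wt\bL\|_F\lesssim\sqrt r\,\zeta$. Now apply (\ref{test}) to $\bW=(\bI-\bQ)\bK[I,J]=\wt\bX\bV^\top$. This gives $|\langle\wt\bX,\bE\rangle|\lesssim\sqrt r\,\zeta\max(\|\wt\bX\|_F,1)$. Since $\bF_2$ is definite,
\[
\frac w2\|\wt\bX\|_F^2\le|\langle\wt\bX,\bF_1\wt\bX+\wt\bX\bF_2\rangle|=|\langle\wt\bX,\bE-\wt\bL\rangle|\lesssim\sqrt r\,\zeta\max(\|\wt\bX\|_F,1).
\]
As $w\le2$ and $\zeta\ge1$, it follows that $\|\wt\bX\|_F\lesssim\sqrt r\,\zeta/w$. Finally, $T_r(\bZ[I,J])\le2T_r(\bK[I,J])\le2\|\wt\bX\|_F$, which proves (\ref{block}).

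\paragraph{Step 3: choice of a level set.}
Every row of $\bZ$ has norm at most $\sqrt p$, so (\ref{upper}) is trivial for $t<p^{-1/2}$. Let $t\ge p^{-1/2}$ and $\cE_t(\wh\btheta)\ge1$. For $0\le l\le h$, put
\[
t_l=\frac t8\Big(1+\frac lh\Big),\qquad S_l=\{i:|g_i|\ge t_l\}.
\]
Then $1\le\cE_t(\wh\btheta)\le|S_h|$ and $|S_0|\le2^h$. So there is an $l<h$ with $|S_l|\le2|S_{l+1}|$.

The interval $[t_{l+1},1]$ is covered by the $O(\log p)$ intervals $[t_l+w,t_l+2w]$, where $w=2^kt/(8h)\le1$ and $k=0,1,\dots$. One of these intervals, or its reflection, contains $g_i$ for at least $c|S_{l+1}|/\log p$ nodes. The hypotheses of Step 2 are unchanged when $g$ and $\mu$ both change sign, so we may assume that no reflection is needed. With $\mu=t_l+3w/2$, the set $S=\{i:|g_i-\mu|\le w/2\}$ then satisfies
\begin{equation}\label{size}
S\subset S_l,\qquad\cE_t(\wh\btheta)\le|S_l|\lesssim|S|\log p,\qquad w\gtrsim t/\log p .
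\end{equation}

\paragraph{Step 4: the rows in $S$ have nearly low rank.}
Partition $[p]$ into
\[
J_+=\{j:g_j+\mu\ge w\},\quad J_-=\{j:g_j+\mu\le-w\},\quad J_0=\{j:|g_j+\mu|<w\},
\]
and ignore any empty part. We have $S\subset J_+$. If $j\notin J_+$, then $g_j<w-\mu<-t_l$, so $j\in S_l$. Hence $\nu\le2|S_l|$ for each of the blocks $(S,J_+)$, $(S,J_-)$ and $(J_0,J_0)$.

Step 2 applies to the first two blocks with parameters $(\mu,w)$. It applies to the third with parameters $(-\mu,2w)$, since $j\in J_0$ implies $|g_j+\mu|\le w$ and $g_j-\mu\le w-2\mu\le-2w$. Therefore
\[
T_r^2(\bZ[S,J_+])+T_r^2(\bZ[S,J_-])+T_r^2(\bZ[J_0,J_0])\lesssim\xi^2r|S_l|/w^2 .
\]
On the remaining block $(S,J_0)$ the errors may cancel, and we use (C2). Since $T_r(\bZ[S,S])\le T_r(\bZ[S,J_+])$ and $\xi/w\ge1$, it gives $T^2_{c_1r}(\bZ[S,J_0])\lesssim\kappa^2\xi^2r|S_l|/w^2$. Place the best low-rank approximations to the three blocks in the rows $S$ side by side. Their total rank is at most $(c_1+2)r=R$, so by (\ref{size}),
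\[
T_R^2(\bZ[S,[p]])\lesssim\frac{\kappa^2\xi^2r|S_l|}{w^2}\lesssim|S|\,\frac{\kappa^4d^2\bar\sigma^2\log^5p}{t^2}.
\]
The left side is the least sum of squared distances from these rows to a subspace of dimension at most $R$. By Markov's inequality, at least half of the rows are within $\Lambda\bar\sigma/t$ of that subspace. Thus $|S|\le2\cN_R(\Lambda\bar\sigma/t)$, and (\ref{size}) gives (\ref{upper}). \qed

\subsection{Proof of Theorem \ref{thm:low}}
We use Assouad's method \citep[Chapter 2]{tsybakov09} in the following form. Let $g$ range over the vectors with $g_i\in\{0,2t\}$ for $i\in S$ and $g_i=0$ otherwise. Suppose that each $g$ indexes a parameter point with $\btheta=\one+g$ and with all entries of $\bM_g$ in $[1/2,7/2]$. Let $\gamma_i$ bound $\sum_{j<k}(\bM_g-\bM_{g'})_{j,k}^2$ over all $g,g'$ differing only in coordinate $i$.

The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/\{y(1-y)\}$. By the chain rule, the divergence between the laws of the data under $g$ and $g'$ is at most $4n\rho\gamma_i$. The events $|\wt\theta_i-1|<t$ and $|\wt\theta_i-1-2t|<t$ are disjoint. So, by Pinsker's inequality, the average of $\E\,\cE_t(\wt\btheta)$ over $g$ is at least $\frac12\sum_{i\in S}(1-\sqrt{2n\rho\gamma_i})$. By Jensen's inequality,
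\begin{equation}\label{assouad}
\frac1{|S|}\sum_{i\in S}\gamma_i\le\frac{\sigma^2}{16}\quad\Longrightarrow\quad\max_g\E\,\cE_t(\wt\btheta)\ge\frac{|S|}4 .
\end{equation}

Put $u=\sigma/(32dt)$. Let $\bbeta$ and $V$ attain $\cN_r(u)$, and let $S$ be the corresponding set of nodes, which we may assume nonempty. Write $\bZ=\bZ_\beta$. Project the rows $\bz_i$, $i\in S$, onto $V$. From these projections choose a basis of their span with maximal volume, indexed by $i_1,\dots,i_{r'}$, where $r'\le r$. By Cramer's rule, the projection of each $\bz_i$ has coordinates $c_{i,k}\in[-1,1]$ in this basis; this is the barycentric spanner of \citet{ak08}. Let $\bE$ have rows $\bz_i-\sum_kc_{i,k}\bz_{i_k}$ for $i\in S$, and zero rows elsewhere. Since $r+1\le d$, its rows have norm at most $du$, and its entries are at most $d$ in absolute value. With $\bG=\diag(g)$, we also have $\rank\{\bG(\bZ-\bE)\}\le r$.

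Define
\[
\bM_g=\bZ+2\,\one\one^\top+\bG\bE(\bI+\bG/2)+(\bI+\bG/2)\bE^\top\bG .
\]
Its entries lie in $[1/2,7/2]$ because $t\le1/(16d)$. For $\bT=\bI+\bG$,
\[
\bT\bZ\bT=\bZ+\bG\bZ(\bI+\bG/2)+(\bI+\bG/2)\bZ\bG .
\]
Hence $\bH_g=\bT^{-1}(\bM_g-\bT\bZ\bT)\bT^{-1}$ is symmetric with rank at most $2r+1\le d$, and $(\one+g,\bbeta,\bH_g)\in\Omega_d$.

Changing $g_i$ affects only row and column $i$ of $\bM_g$. For $j\ne i$, entry $(i,j)$ changes by at most $4t(|E_{i,j}|+|E_{j,i}|)$. We may therefore take $\sum_{i\in S}\gamma_i\le64t^2\|\bE\|_F^2\le64t^2d^2u^2|S|=\sigma^2|S|/16$. The theorem follows from (\ref{assouad}). \qed

\subsection{Proof of Corollary \ref{cor}}
For the lower bound, use $\|\wt\btheta-\btheta\|_2^2\ge t^2\cE_t(\wt\btheta)$ and Theorem \ref{thm:low} with $t=s/(32d)$, $0<s\le1$.

For the upper bound, work on the event of Theorem \ref{thm:up}. Let $e_k$ be the $k$th largest of the errors $|\wh\theta_i-\theta_i|$. If $e_k>0$, then, since $e_k\le\Lambda$,
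\[
ke_k^2\le e_k^2\,\cE_{e_k}(\wh\btheta)\lesssim\Lambda^2p\,\Psi_R(\bar\sigma)\log p .
\]
Dividing by $k$ and summing gives $\|\wh\btheta-\btheta\|_2^2/p\lesssim\Lambda^2\Psi_R(\bar\sigma)\log^2p$. From $H_{i,j}=M_{i,j}/(\theta_i\theta_j)-\bZ_{i,j}^\top\bbeta$ we obtain
\[
\|\wh\bH-\bH\|_F\lesssim\|\wh\bM-\bM\|_F+\sqrt p\,\|\wh\btheta-\btheta\|_2+p\|\wh\bbeta-\bbeta\|_2 .
\]
The loss is bounded, and $\Psi_R(\bar\sigma)\ge\min(1,\bar\sigma^2/p)\ge1/p$ because $\cN_R(\sqrt p)=p$. The stated bound therefore also covers the terms in (\ref{pred}) and the event of probability $p^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:ex}}
Here $\bar\sigma^2/p\approx\sigma^2/p=1/N$, and $d$ and $R$ are at most powers of $\log p$. By Corollary \ref{cor}, it suffices to evaluate the profile and to verify (C2) and (C3) with $\kappa\approx1$.

\paragraph{Design (a).}
Hoeffding's inequality, a net on each unit sphere and a union bound show that, with probability tending to one, $\|\bZ[I,J]\|_2^2\le C(|I|+|J|)\log p$ for all $I,J$. Hence
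\[
|I||J|-Cr(|I|+|J|)\log p\le T_r^2(\bZ[I,J])\le|I||J| .
\]
This gives (C2) with $\kappa^2\asymp\log p$, since $2|I||J|\le|I|^2+|J|^2$. With $J=[p]$, it gives $\cN_r(\sqrt p/2)\lesssim r\log p$. As $\cN_r(\sqrt p)=p$, the rate is $1/N$.

\paragraph{Design (b).}
The matrix $\bZ$ is positive semidefinite. Rows from different groups are orthogonal, with squared norm $p/K$. By Bessel's inequality, at most $2r$ groups have rows within $\sqrt{p/(2K)}$ of a subspace of dimension $r$. Thus $p/K\le\cN_r(u)\le2rp/K$ for $u^2\le p/(2K)$, while $\cN_r(u)=p$ for $u^2\ge p/K$. The rate follows.

\paragraph{Design (c): the profile.}
Proposition \ref{prop:psd} applies with $k_0=2$, since $-|x-y|=2\min(x,y)-x-y$. With probability tending to one, every axis-parallel box $Q\subset[0,1]^q$, of volume $|Q|$, satisfies
\begin{equation}\label{box}
cp|Q|-C\log p\le\#\{i:x_i\in Q\}\le C(p|Q|+\log p).
\end{equation}
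This follows from Bernstein's inequality and a union bound over the boxes with corners in $p^{-1}\mathbb Z^q$. On this event we show that, for $r\ge q+1$ bounded by a power of $\log p$,
\begin{equation}\label{profc}
\cN_r(u)\approx\min\big\{p,\ 1+p(u^2/p)^{q/3}\big\}.
\end{equation}
The supremum defining $\Psi_r$ is then attained, up to logarithms, at $t=1$ if $q\le3$ and at $t=N^{-1/2}$ if $q\ge3$. This gives the stated rate.

For the lower bound in (\ref{profc}), let $\delta\le1/2$ satisfy $p\delta^q\ge C\log p$. Let $S$ contain the nodes whose traits are all within $\delta$ of $1/2$, so that $|S|\asymp p\delta^q$. For $|x-1/2|\le\delta$,
\[
\big|\,|x-y|-|1/2-y|-(x-1/2)\,{\rm sgn}(1/2-y)\,\big|\le2\delta\,{\bf1}\{|y-1/2|\le\delta\}.
\]
Let $\bU$ be the $p\times(q+1)$ matrix obtained by evaluating the functions $q^{-1/2}\sum_k\beta_k|1/2-y_k|$ and ${\rm sgn}(1/2-y_k)$, $k\in[q]$, at $y=x_1,\dots,x_p$. Then
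\begin{equation}\label{decomp}
\bZ_\beta[S,[p]]=\bC\bU^\top+\bE,
\end{equation}
where $\bC$ and $\bE$ have bounded entries and, by (\ref{box}), each row of $\bE$ has squared norm $O(p\delta^3)$. Take $\delta=c\min\{1,(u^2/p)^{1/3}\}$. If this violates $p\delta^q\ge C\log p$, the bound $\cN_r(u)\ge1$ suffices.

For the upper bound, suppose that the rows indexed by $S$ are within $u$ of a subspace of dimension at most $r$. For a large constant $C'$, put
\[
\delta=C'\max\big\{(r^{q+1}u^2/p)^{1/3},\ r^{q-1}(\log p)/p\big\}.
\]
Assume that $S$ contains nodes $i_0,\dots,i_r$ whose first traits lie in $[\delta,1-\delta]$ and are at least $\delta$ apart. Their projections onto the subspace are linearly dependent. After relabelling, there are $\alpha_l\in[-1,1]$ with $\alpha_0=1$ and $\|\sum_l\alpha_l\bz_{i_l}\|_2\le(r+1)u$.

Let $Q$ be a box whose first side is $[x_{i_0,1}-\delta,x_{i_0,1}+\delta]$. For $k\ge2$, choose its $k$th side to have length $1/(r+2)$ and to contain no $x_{i_l,k}$ in its interior. For $x_j\in Q$, entry $j$ of $\sum_l\alpha_l\bz_{i_l}$ equals $-q^{-1/2}\beta_1|x_{j,1}-x_{i_0,1}|$ plus an affine function of $x_j$. Rescale $Q$ to $[-1,1]^q$. The entry becomes $-q^{-1/2}\beta_1\delta\{|y_1|-\ell(y)\}$, with $\ell$ affine.

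Fix $q+2$ interior points of $[-1,1]^q$ at which the vectors $(1,y,|y_1|)$ are linearly independent. By continuity, there are disjoint cubes around them such that any choice of one point from each cube gives a matrix with uniformly bounded inverse. For each such choice, the sum of $\{|y_1|-\ell(y)\}^2$ over the chosen points is at least a constant, whatever $\ell$ is. By (\ref{box}), each cube contains at least $cp|Q|$ nodes. Hence $(r+1)^2u^2\gtrsim\delta^2p|Q|\gtrsim p\delta^3/r^{q-1}$, which is impossible for large $C'$.

The first traits of $S$ are therefore covered by $r+2$ intervals of length $2\delta$, and the same holds for every trait. By (\ref{box}), $|S|\lesssim(r+2)^q(p\delta^q+\log p)$. This proves (\ref{profc}).

\paragraph{Design (c): condition (C3).}
Take two points of $\Omega_d$. We may assume that $\epsilon=\|\bbeta-\bbeta'\|_2\ge p^{-1/2}$. Define $a_i^{(k)}$ and $g_i^{(k)}$ as in Step 1 of Appendix \ref{app:up}, with $(\sqrt{\beta_k}\,\theta_i,\sqrt{\beta_k'}\,\theta_i')$ in place of $(\theta_i,\wh\theta_i)$. Then $a_i^{(k)}\asymp1$, and by (\ref{identity}),
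\begin{equation}\label{multi}
(\bM-\bM')_{i,j}=-2q^{-1/2}\sum_{k=1}^qa_i^{(k)}a_j^{(k)}\big(g_i^{(k)}+g_j^{(k)}\big)|x_{i,k}-x_{j,k}|+L_{i,j},
\end{equation}
where $\rank(\bL)\le2d$. We have $g_i^{(k)}=\tanh\{\frac12\log(\theta_i/\theta'_i)+\frac14\log(\beta_k/\beta'_k)\}$. As $\bbeta$ and $\bbeta'$ are distinct unit vectors, the numbers $\log(\beta_k/\beta'_k)$ take both signs, so their range is at least $c\epsilon$. Hence $\max_k|g_i^{(k)}|\gtrsim\epsilon$ for every $i$.

Classify the nodes by the index, sign and dyadic size of this maximum. After relabelling the traits and possibly exchanging the two points, we find $t\gtrsim\epsilon$ and at least $cp/\log p$ nodes with $t\le g_i^{(1)}\le2t$ and $\max_k|g_i^{(k)}|\le2t$. Let $1/\eta$ be an integer, at most a power of $\log p$, to be chosen below. Divide the range of the last $q-1$ traits into cubes of side $\eta$. Some cube contains a set $I$ of these nodes with $|I|\gtrsim p\eta^{q-1}/\log p$.

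On $I\times I$, the terms with $k\ge2$ in (\ref{multi}) are $O(t\eta)$. Let $\bX$ have entries $a_i^{(1)}a_j^{(1)}|x_{i,1}-x_{j,1}|$ for $i,j\in I$, and let $\bG=\diag(g_i^{(1)})_{i\in I}$. Apply Lemma \ref{lem:syl} with $\bF_1=\bG-\frac{3t}2\bI$, $\bF_2=\bG+\frac{3t}2\bI$ and $w=t$. For $r=2d\lceil\log_2p\rceil$, it gives
\begin{equation}\label{tube}
t\,s_{r+1}(\bX)\lesssim\|\bM-\bM'\|_F+t\eta|I|+1 .
\end{equation}

To bound $s_{r+1}(\bX)$ from below, order $I$ by the first trait. Form $r+1$ consecutive triples of consecutive groups, each group having $m_0=\lfloor|I|/(3r+3)\rfloor$ nodes. For large $p$, (\ref{box}) shows that the first traits of each group span an interval of length at least $c/(r\log p)$. Let $y\in\mathbb R^I$ take the values $\alpha_l,0,-\alpha_l$ on the groups of triple $l$, and zero elsewhere. Its entries sum to zero, so
\[
-\sum_{i,j}y_iy_j|x_{i,1}-x_{j,1}|=2\int\Big(\sum_{x_{i,1}\le s}y_i\Big)^2ds\gtrsim\frac{m_0^2\sum_l\alpha_l^2}{r\log p}\asymp\frac{|I|\,\|y\|_2^2}{r^2\log p}.
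\]
These vectors form a space of dimension $r+1$. Hence $s_{r+1}(\bX)\gtrsim|I|/(r^2\log p)$, with a constant independent of $\eta$. Choose $1/\eta=\lceil C'r^2\log p\rceil$ with $C'$ large. The term $t\eta|I|$ in (\ref{tube}) is then absorbed into the left side, leaving
\[
p\epsilon\lesssim\eta^{1-q}r^2(\log p)^2\,(\|\bM-\bM'\|_F+1).
\]
This is (C3) with $\kappa\approx1$.

\paragraph{Design (d).}
Write $Z_{i,j}=e^{-x_i^2}e^{-x_j^2}\sum_{k\ge0}(2x_ix_j)^k/k!$ and keep the first $r=\lfloor(d-1)/2\rfloor\ge\log p$ terms. For large $p$ the error is at most $1/p$ in each entry. So $\cN_r(p^{-1/2})=p$ and $\Psi_r(\sigma)=1$. The upper bound holds because the loss is bounded. \qed

\subsection{Proof of Proposition \ref{prop:strong}}
Fix $\bbeta\in\cB$ and write $\bZ=\bZ_\beta$. Use (\ref{decomp}) with $\delta=c'N^{-1/3}$, where $c'$ is a small constant. Since $q\le2$, we have $p\delta^q/\log p\to\infty$. Extend $\bC$ and $\bE$ by zero rows outside $S$. Let $\bV$ be the $p\times(q+1)$ matrix with entries $V_{j,k}=x_{j,1}^{k+1}/\{8(q+1)\}$. The $2q+3$ functions generating the columns of $(\one,\bV,\bU)$ are bounded and linearly independent in $L^2[0,1]^q$. By the law of large numbers, all singular values of this matrix are of order $\sqrt p$, with probability tending to one.

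Let $t$ be a small constant, let $g$ be as in (\ref{assouad}), and put $\bG=\diag(g)$ and $\bT=\bI+\bG$. Define $\bH_g$ by
\[
\bT\bH_g\bT=2\,\one\one^\top+(\bV-\bG\bC)\bU^\top+\bU(\bV-\bG\bC)^\top .
\]
Since $\|\bG\bC\|_2\lesssim t\sqrt p$, the singular values of $(\one,\bV-\bG\bC,\bU)$ are still of order $\sqrt p$. So $\bH_g$ has rank $2q+3$, and its nonzero eigenvalues are of order $p$ in absolute value. By (\ref{decomp}),
\[
\bM_g=\bZ+2\,\one\one^\top+\bV\bU^\top+\bU\bV^\top+\bG\bE+\bE^\top\bG+\bG\bZ\bG ,
\]
whose entries lie in $[1/2,7/2]$ for small $t$. Changing $g_i$ changes entry $(i,j)$, $j\ne i$, by $2t|E_{i,j}+Z_{i,j}g_j|$. As $|Z_{i,j}|\lesssim\delta$ on $S\times S$, we may take $\gamma_i\lesssim p\delta^3+|S|\delta^2\lesssim p\delta^3$. This is at most $\sigma^2/16$ if $c'$ is small. By (\ref{assouad}), the risk is at least $t^2|S|/(4p)\asymp N^{-q/3}$. \qed

\subsection{Examples for Remark \ref{rem:nec}}\label{app:nec}
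In each example $q=1$, $\cB=\{1\}$ and $d=1$. We give two parameter points with the same law whose values of $\theta_i$ differ by at least $1/4$ for all $i$. Every estimator then has $\E\,\cE_{1/8}\ge p/2$ at one of them.

(i) Let $x_i=1+i/p$ and $Z_{i,j}=1/(x_i+x_j)$, which is positive semidefinite. For $\theta_i^\pm=1\pm x_i/8$, we have $\bT^+\bZ\bT^+=\bT^-\bZ\bT^-+\frac14\one\one^\top$, which gives the two points. Now fix $r\ge1$. Any set $S$ of more than $r$ nodes contains $r+1$ whose traits are $c|S|/p$ apart. There are $cp$ disjoint sets of $r+1$ columns whose traits are $c$ apart, the constants now depending on $r$. By Cauchy's determinant formula, each resulting square submatrix has determinant, and hence least singular value, at least $c(|S|/p)^{r(r+1)/2}$. It follows that $\cN_r(u)\lesssim1+p(u^2/p)^{1/\{r(r+1)\}}$. With $\bar\sigma=1$ and $R$ replaced by $r$, the right side of (\ref{upper}) would be $o(p)$ at $t=1/8$.

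(ii) Take design (b) with groups of size two and $\bH={\bf0}$. Replacing $(\theta_i,\theta_j)=(1,1)$ by $(2,1/2)$ in every group leaves the law unchanged for all $n$. Yet $\cN_R(1)\le4R$, and $\sigma\to0$ as $n\to\infty$.

(iii) Split the nodes into two equal halves. Let $Z_{i,j}$ be independent signs between the halves and zero within them, and take $\bar\sigma=1$. As in design (a), $\cN_R(\sqrt p/2)\lesssim R\log p$ with probability tending to one. Yet $\bT\bZ\bT$ is the same for $\btheta=\one$ as for $\btheta$ equal to $2$ on one half and $1/2$ on the other. Taking $\bT\bH\bT=2\,\one\one^\top$ in both cases gives the two points. \qed

\end{document}
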